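# A Short Proof of Geometric Variance Reduction in Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Munos (2005) showed that, with enough fresh trajectories at each stage, sequential control variates reduce the variance of value function estimates geometrically, down to a level set by the approximation error. We give a simpler proof in the same setting: a finite Markov chain, a square integrable functional that is linear in the reward, and a linear approximation operator.

The proof consists of one identity for the error and one estimate of its $L^2$ norm, with no conditioning. From the first estimate onward, it gives the original variance recursion with both constants halved. The halved constants are optimal. The same argument proves the companion theorem on gradient estimation.

## Introduction

Let $X(x)$ be a trajectory, started at $x$, of a Markov chain with transition matrix $P$ on a finite set $\mathcal X$. Given a reward $r:\mathcal X\to\mathbb R$, the problem is to compute $V(x)=\mathbb E[\Psi(r,X(x))]$, where the functional $\Psi$ is square integrable and linear in its first argument. We suppose that an invertible matrix $\mathcal L$ satisfies

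$$\mathbb E[\Psi(\mathcal Lf,X(x))]=f(x)\quad\text{for all } f:\mathcal X\to\mathbb R \text{ and } x\in\mathcal X. \tag{1}$$

In particular, $r=\mathcal LV$. For rewards discounted by $\gamma<1$, one takes $\mathcal L=I-\gamma P$.

Sequential Monte Carlo methods use the output of each stage of simulation to lower the variance of the next. Kollman et al. (1999) did this with importance sampling. Control variates were used for linear systems by Halton (1994), for integration by Maire (2003), and for Markov processes by Gobet and Maire (2005), who proved geometric decay of bias and variance. Billaud-Friess et al. (2019) combined the last method with sparse interpolation.

The algorithms and theorems considered here are due to Munos (2005; journal version 2006). The simplest earlier proof known to us is that of (Munos, 2005), and our comparisons refer to that version. It expands the residual along the basis functions and then takes four steps. It computes the variance conditionally on the past, bounds it by an inequality for the variance of a sum, applies the law of total variance, and bounds the resulting expectation by a second moment inequality.

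We keep the expansion and replace these four steps by a single norm estimate. The new error is a noise term plus a linear combination of the old errors, with coefficients independent of those errors. The $L^2$ norm is multiplicative on independent factors, so the norm of the new error can be bounded directly. Moreover, the old errors are centered, which makes the two parts orthogonal. The conditional argument loses this orthogonality when it takes absolute values of the old errors, and that costs it a factor of 2.

The tools are classical for linear recursions with random coefficients (Vervaat, 1979; Nicholls and Quinn, 1982). The distinction between additive and multiplicative noise is also standard in linear stochastic approximation, see e.g. (Lakshminarayanan and Szepesvári, 2017). Our contribution is to write the algorithm in a form to which these tools apply at once. No result from the cited works is used in the proofs.

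## Value function estimation

We recall the method of (Munos, 2005), state the theorem, and show on an example that it is sharp.

### Approximation operator $\mathcal A$

Fix states $x_1,\dots,x_J\in\mathcal X$ and functions $\phi_1,\dots,\phi_J:\mathcal X\to\mathbb R$. For any function $W$ defined at these states, put

$$\mathcal AW=\sum_{i=1}^J W(x_i)\phi_i .$$

The $\phi_i$ are arbitrary, so $\mathcal A$ need not be a projection.

### The algorithm

Stage $n\ge0$ draws a batch of trajectories that is independent of all earlier batches. For each $j$, the batch contains $M$ independent copies $X^{n,1}(x_j),\dots,X^{n,M}(x_j)$ of $X(x_j)$. Trajectories in the same batch with different starting states may be dependent. Starting from $V_0=0$, set

$$V_{n+1}(x_j)=\mathcal AV_n(x_j)+\frac1M\sum_{m=1}^M\Psi\big(r-\mathcal L\mathcal AV_n,\,X^{n,m}(x_j)\big). \tag{2}$$

### Properties of the estimates $V_n$

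Define

$$v_n=\max_j\operatorname{Var}V_n(x_j),\qquad \mathcal V_\Psi(f)=\max_j\operatorname{Var}\Psi(\mathcal Lf,X(x_j)),$$

$$\theta_M=\frac1M\Big(\sum_{i=1}^J\sqrt{\mathcal V_\Psi(\phi_i)}\Big)^2,\qquad \rho_M=2\theta_M .$$

**Theorem 1.** *In the setting above, for every $n\ge1$, the estimates $V_n(x_j)$ are unbiased and*

$$v_{n+1}\le\theta_M v_n+\frac1M\mathcal V_\Psi(V-\mathcal AV). \tag{3}$$

*If $\theta_M<1$, then for every $n\geq1$,*

$$v_n\le\theta_M^{\,n-1}v_1+\bar v,\qquad\text{where}\quad \bar v=\frac{\mathcal V_\Psi(V-\mathcal AV)}{M(1-\theta_M)}. \tag{4}$$

Theorem 1 of (Munos, 2005) asserts that

$$v_{n+1}\le\rho_Mv_n+\frac2M\mathcal V_\Psi(V-\mathcal AV),$$

with geometric decay at rate $\rho_M$ down to the level $\frac{2\,\mathcal V_\Psi(V-\mathcal AV)}{M(1-\rho_M)}$ when $\rho_M<1$. The right side of that recursion is twice the right side of (3), and that level is at least $2\bar v$. So (3) and (4) contain the original theorem. The range $n\ge1$ is implicit there, and the example below shows that both versions need it.

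When $\mathcal AV=V$ and $\theta_M<1$, the variance after $N=nM$ trajectories per state is $O(\rho^N)$, with $\rho=\theta_M^{1/M}$.

### Example: a single fair bet

Take the gambler's ruin chain on $\{0,1,2\}$. From state $1$ it moves to a uniformly chosen $Y\in\{0,2\}$, and the states $0$ and $2$ are terminal (their rows in $P$ are zero). Let $\Psi$ be the total reward and $r=(1,0,0)$. Then $\mathcal L=I-P$, $V=(1,\frac12,0)$, and

$$\Psi(\mathcal Lf,X(1))=f(1)-\tfrac12\big(f(0)+f(2)\big)+f(Y).$$

Choose $J=1$, $x_1=1$ and $\phi_1=2aV$ with $a\in\mathbb R$. Then $\mathcal V_\Psi(f)=\frac14(f(0)-f(2))^2$, $\mathcal AV=aV$ and $\theta_M=a^2/M$. Inequality (3) is an equality whenever $J=1$ (Remark 1 below), so

$$v_1=\frac1{4M},\qquad v_{n+1}=\frac{a^2}{M}\,v_n+\frac{(1-a)^2}{4M}\quad(n\ge1).$$

This has three consequences.

- Neither constant in (3) can be lowered: take $a=1$ for the first and $a=0$ for the second.
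- The condition $\theta_M<1$ cannot be relaxed in general. For $a=M=1$, the variance stays at $\frac14$ although $\mathcal AV=V$.
- Neither version of the recursion extends to $n=0$. For $a=1$, both right sides vanish because $V_0$ is deterministic, whereas $v_1>0$.

## Gradient estimation

Now let the chain depend on a real parameter $\alpha$, with $\mathcal L$ differentiable in $\alpha$ and $r$ fixed. A vector parameter is handled one coordinate at a time. Write $\mathcal D=\mathcal L^{-1}\partial_\alpha\mathcal L$. Differentiating $\mathcal LV=r$ shows that the gradient $Z=\partial_\alpha V$ equals $-\mathcal DV$.

As in (Munos, 2005), we are given a square integrable functional $\Phi$, linear in its first argument, that estimates the gradient without bias for every reward:

$$\mathbb E[\Phi(\mathcal Lf,X(x))]=-\mathcal Df(x)\quad\text{for all } f \text{ and } x. \tag{5}$$

Such functionals come from the likelihood ratio method (Reiman and Weiss, 1986; Glynn, 1987).

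### The algorithm

Run (2). With the same trajectories, and starting from $Z_0=0$, set

$$\begin{aligned}Z_{n+1}(x_j)=\mathcal AZ_n(x_j)+\frac1M\sum_{m=1}^M\Big[&\Phi\big(r-\mathcal L\mathcal AV_n,\,X^{n,m}(x_j)\big)\\&-\Psi\big(\partial_\alpha\mathcal L\,\mathcal AV_n+\mathcal L\mathcal AZ_n,\,X^{n,m}(x_j)\big)\Big].\end{aligned} \tag{6}$$

### Properties of the estimates $Z_n$

Let $z_n=\max_j\operatorname{Var}Z_n(x_j)$, and define $\mathcal V_\Phi$ like $\mathcal V_\Psi$ with $\Phi$ in place of $\Psi$. In terms of $s(f)=\sqrt{\mathcal V_\Phi(f)}+\sqrt{\mathcal V_\Psi(\mathcal Df)}$, the constants of (Munos, 2005) are

$$c_1=\Big(s(V-\mathcal AV)+\sqrt{\mathcal V_\Psi(Z-\mathcal AZ)}\Big)^2,\qquad c_2=\Big(\sum_{i=1}^Js(\phi_i)\Big)^2 .$$

**Theorem 2.** *Under the additional assumptions of this section, for every $n\ge1$, the estimates $Z_n(x_j)$ are unbiased and*

$$z_{n+1}\le\rho_Mz_n+\frac1M\big(c_1+2c_2v_n\big). \tag{7}$$

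*If $\rho_M<1$, then*

$$z_n\le\bar z+O(\rho_M^{\,n}),\qquad\text{where}\quad\bar z=\frac{c_1+2c_2\bar v}{M(1-\rho_M)}.$$

Together with Theorem 1, this contains Theorem 2 of (Munos, 2005), which has $2c_1$ in place of $c_1$ and the larger value function threshold in place of $\bar v$.

## Conclusion

The errors of both algorithms follow an affine recursion whose coefficients are centered and independent of the past. Unbiasedness follows by taking means, and the variance bounds follow by taking norms. The resulting constants are optimal for the value function. We make no such claim for the gradient.

## Proof of Theorem 1

Write $\|Y\|=\mathbb E[Y^2]^{1/2}$, so that $\|YY'\|=\|Y\|\,\|Y'\|$ for independent $Y$ and $Y'$. Let $e_n^i=V_n(x_i)-V(x_i)$. Fix $n\geq 0$ and $j$, and consider the sampling error

$$\xi(f)=\frac1M\sum_{m=1}^M\Psi(\mathcal Lf,X^{n,m}(x_j))-f(x_j).$$

The random linear form $\xi$ depends only on batch $n$, so it is independent of $V_n$. For deterministic $f$, (1) shows that $\xi(f)$ is an average of $M$ independent centered variables. Hence $\|\xi(f)\|^2\le\mathcal V_\Psi(f)/M$.

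Since $r=\mathcal LV$, the update (2) reads

$$e_{n+1}^j=\xi(V-\mathcal AV_n)=\xi(V-\mathcal AV)-\sum_{i=1}^Je_n^i\,\xi(\phi_i). \tag{8}$$

By independence and induction on $n$, every term on the right is square integrable and centered. This proves unbiasedness.

For $n\ge1$, each $e_n^i$ is therefore centered and independent of $\xi$, so the sum in (8) is orthogonal to $\xi(V-\mathcal AV)$. Pythagoras' theorem and the triangle inequality give

$$\|e_{n+1}^j\|^2\le\|\xi(V-\mathcal AV)\|^2+\Big(\sum_{i=1}^J\|e_n^i\|\,\|\xi(\phi_i)\|\Big)^2\le\frac1M\mathcal V_\Psi(V-\mathcal AV)+\theta_Mv_n. \tag{9}$$

Maximizing over $j$ gives (3), and iterating (3) gives (4). ∎

**Remark 1.** For $J=1$, each sum and each maximum has a single term. Both inequalities in (9) are then equalities, and so is (3).

## Proof of Theorem 2

Keep the notation above. Let $d_n^i=Z_n(x_i)-Z(x_i)$ and

$$\eta(f)=\frac1M\sum_{m=1}^M\Big[\Phi(\mathcal Lf,X^{n,m}(x_j))+\Psi(\mathcal L\mathcal Df,X^{n,m}(x_j))\Big].$$

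The pair $(\xi,\eta)$ is independent of $(V_n,Z_n)$. For deterministic $f$, each bracket is centered by (1) and (5), and its standard deviation is at most $s(f)$. Hence $\|\eta(f)\|\le s(f)/\sqrt M$.

Because $\mathcal DV+Z=0$, we have

$$-\partial_\alpha\mathcal L\,\mathcal AV_n-\mathcal L\mathcal AZ_n=\mathcal L\mathcal D(V-\mathcal AV_n)+\mathcal L(Z-\mathcal AZ_n).$$

The update (6) therefore reads

$$\begin{aligned}d_{n+1}^j&=\eta(V-\mathcal AV_n)+\xi(Z-\mathcal AZ_n)\\&=\big[\eta(V-\mathcal AV)+\xi(Z-\mathcal AZ)\big]-\sum_{i=1}^Je_n^i\,\eta(\phi_i)-\sum_{i=1}^Jd_n^i\,\xi(\phi_i).\end{aligned}$$

As in (8), every term is square integrable and centered, so $Z_{n+1}(x_j)$ is unbiased.

For $n\ge1$, the variables $e_n^i$ and $d_n^i$ are centered and independent of $(\xi,\eta)$, so both sums are orthogonal to the bracket. By the triangle inequality, the bracket and the two sums have norms at most $\sqrt{c_1/M}$, $\sqrt{c_2v_n/M}$ and $\sqrt{\theta_Mz_n}$ respectively. Thus

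$$z_{n+1}\le\frac{c_1}M+\Big(\sqrt{c_2v_n/M}+\sqrt{\theta_Mz_n}\Big)^2\le\frac{c_1}M+\frac{2c_2}Mv_n+2\theta_Mz_n,$$

which is (7).

Suppose now that $\rho_M<1$. Inserting (4) into (7) gives

$$z_{n+1}-\bar z\le\rho_M(z_n-\bar z)+\frac{2c_2v_1}M\Big(\frac{\rho_M}2\Big)^{n-1}.$$

Iterating and using $\sum_{k\ge0}2^{-k}=2$, we obtain, for $n\ge2$,

$$z_n\le\bar z+\rho_M^{\,n-1}z_1+\frac{4c_2v_1}M\,\rho_M^{\,n-2}.\qquad∎$$

## References

Billaud-Friess, M., Macherey, A., Nouy, A., and Prieur, C. (2019). Stochastic methods for solving high-dimensional partial differential equations. arXiv:1905.05423.

Glynn, P. (1987). Likelihood ratio gradient estimation: an overview. In *Proceedings of the 1987 Winter Simulation Conference*, pages 366–375.

Gobet, E. and Maire, S. (2005). Sequential control variates for functionals of Markov processes. *SIAM Journal on Numerical Analysis*, 43(3):1256–1275.

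Halton, J. H. (1994). Sequential Monte Carlo techniques for the solution of linear systems. *Journal of Scientific Computing*, 9:213–257.

Kollman, C., Baggerly, K., Cox, D., and Picard, R. (1999). Adaptive importance sampling on discrete Markov chains. *The Annals of Applied Probability*, 9(2):391–412.

Lakshminarayanan, C. and Szepesvári, C. (2017). Linear stochastic approximation: constant step-size and iterate averaging. arXiv:1709.04073.

Maire, S. (2003). An iterative computation of approximations on Korobov-like spaces. *Journal of Computational and Applied Mathematics*, pages 261–281.

Munos, R. (2005). Geometric variance reduction in Markov chains. Application to value function and gradient estimation. In *Proceedings of the AAAI Conference on Artificial Intelligence*, 20.

Munos, R. (2006). Geometric variance reduction in Markov chains: application to value function and gradient estimation. *Journal of Machine Learning Research*, 7:413–427.

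Nicholls, D. F. and Quinn, B. G. (1982). *Random Coefficient Autoregressive Models: An Introduction*. Lecture Notes in Statistics 11. Springer.

Reiman, M. and Weiss, A. (1986). Sensitivity analysis via likelihood ratios. In *Proceedings of the 1986 Winter Simulation Conference*, pages 285–289.

Vervaat, W. (1979). On a stochastic difference equation and a representation of non-negative infinitely divisible random variables. *Advances in Applied Probability*, 11:750–783.
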